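# Parallel Gaussian Channels With Independent Finite-Power States and a Helper: The Capacity Region Above Explicit Power Thresholds, and Within One Bit in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitter–receiver pairs communicate over parallel Gaussian channels. The channels are corrupted by independent Gaussian states of finite power, known noncausally only to a common helper. Earlier work determined segments of the boundary of the capacity region. We determine the whole region when the state powers and the transmitter powers exceed explicit finite thresholds, which depend on the helper's power and gains. This proves a conjecture of Dikshtein, Duan, Liang and Shamai. We obtain the sum capacity under weaker conditions. For all positive powers and nonzero gains, we determine the capacity region to within one bit per user.

## I. Introduction

We study two links, each disturbed by its own additive state. A helper knows both states in advance but knows neither message. It sends one signal, which reaches both receivers, so whatever it does for one link is interference on the other. The problem is to find the best tradeoff between the two rates.

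Coding with noncausal state information at the transmitter was solved by Gel'fand and Pinsker [3] and, for Gaussian channels, by Costa [4]. A single link with a separate helper was studied in [5]–[8]. Duan, Liang, Khisti and Shamai [9] treated parallel links with equal helper gains in the limit of infinite state power, and showed that time sharing is optimal there for a range of parameters.

The closest work is that of Dikshtein, Duan, Liang and Shamai [1] (see also [2]), who allowed finite state powers and arbitrary gains. Their inner bound combines direct state cancellation with two layers of dirty paper coding. Their outer bound consists of two single-user inequalities, linked only through correlation coefficients. Their main theorem accordingly identifies boundary segments on which one of the two rates is maximal, and leaves the tradeoff between these segments open. They conjectured that the rate pairs they denote by $(f_1,f_2)$ are optimal for some set of channel parameters, and observed that a new converse technique would be needed.

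We prove three results. Let $P_0$ be the helper power, $P_k$ and $Q_k$ the transmitter and state powers of link $k$, and $0<|\eta_1|\le|\eta_2|$ the helper gains. Put

$$\theta_k=\Big(P_0+\frac1{\eta_k^2}\Big)\Big(\frac{\eta_1^2}{Q_1}+\frac{\eta_2^2}{Q_2}\Big),\qquad \lambda_k=(1+\eta_k^2P_0)\Big(\frac1{P_k}+\frac1{Q_k}\Big).\tag{1}$$

- If $\lambda_1,\lambda_2\le1$ and $\theta_1\le1/36$, the conjectured pairs give the entire capacity region. For equal gains, $\theta_1\le1$ suffices in place of $\theta_1\le 1/36$ (Theorem 1(a)).
- If $\lambda_2\le1$ and $\theta_2\le1$, they give the sum capacity, whatever the value of $P_1$ (Theorem 1(b)).
- For all positive powers, an explicit polygon is within one bit per user of the capacity region (Theorem 2). This needs a new coding layer, because the Gaussian inner bound of [1] can be arbitrarily far from capacity.

The main step is a converse. It shows that, for strong enough states, the amounts by which the helper can lower the two interference entropies below their Gaussian values lie in the capacity region of a Gaussian broadcast channel. For the sum rate we adapt Ozarow's auxiliary variable from multiple description coding [10], [11], with noises coupled as in Sato's bound [12]. For unequal gains we prove a new entropy inequality (Lemma 2), which makes Bergmans' entropy power argument [13] applicable with no loss at finite state power.

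## II. Notations and Problem Formulation

Logarithms are binary, $C(x)=\frac12\log(1+x)$, and $x^+=\max\{x,0\}$. The outputs in one channel use are

$$Y_k=\eta_kX_0+X_k+S_k+Z_k,\qquad k=1,2,$$

where $S_k\sim\mathcal N(0,Q_k)$ and $Z_k\sim\mathcal N(0,1)$ are mutually independent and i.i.d. in time. We write $S=(S_1,S_2)$.

In a code of length $n$, transmitter $k$ maps a uniform message $M_k\in[1:2^{nR_k}]$ to $X_k^n$, and the helper maps $S^n$ to $X_0^n$. The messages are independent of each other and of the states. The inputs satisfy $\frac1n\sum_i\mathbb E X_{j,i}^2\le P_j$ for $j=0,1,2$. Receiver $k$ estimates $M_k$ from $Y_k^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

Throughout, all powers are positive and finite, and the users are labelled so that $0<|\eta_1|\le|\eta_2|$. Dividing $Y_k$ by $\eta_k$ and renaming the variables gives the form used from now on:

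$$Y_k=X_0+X_k+S_k+Z_k.$$

Here $X_k$, $S_k$ and $Z_k$ have powers $p_k=P_k/\eta_k^2$, $q_k=Q_k/\eta_k^2$ and $N_k=1/\eta_k^2$, so $N_1\ge N_2$. With

$$a_k=P_0+N_k,\qquad \bar q=\frac{q_1q_2}{q_1+q_2},$$

the quantities in (1) become $\theta_k=a_k/\bar q$ and $\lambda_k=a_k(1/p_k+1/q_k)$.

## III. Main Results

### A. Outer and Inner Bounds

Let $\Omega$ be the compact set of vectors $\omega=(\beta_1,\beta_2,t_1,t_2)$ with $t_1,t_2\ge0$ and

$$\ell^2+t_1+t_2\le P_0,\qquad\text{where }\ \ell=\sqrt{\beta_1^2q_1+\beta_2^2q_2}.\tag{2}$$

For $\omega\in\Omega$ define

$$L=\beta_1S_1+\beta_2S_2,\quad A_k=S_k+L,\quad d_k=\operatorname{Var}A_k,\quad m_k=t_1+t_2+N_k,\quad v_k=d_k+m_k.$$

Thus $A_k$ is the state left on link $k$ after direct cancellation. The triangle and Cauchy–Schwarz inequalities give $\sqrt{q_k}\le\sqrt{d_k}+\ell\le\sqrt{m_k+\ell^2}\sqrt{d_k/m_k+1}$. Hence

$$\frac{v_k}{m_k}\ge\frac{q_k}{a_k}.\tag{3}$$

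Set

$$\Phi_1(\omega)=C\Big(\frac{p_1}{v_1}\Big)+C\Big(\frac{t_1}{t_2+N_1}\Big),\qquad \Phi_2(\omega)=C\Big(\frac{p_2}{v_2}\Big)+C\Big(\frac{t_2}{N_2}\Big),$$

$$\mathcal R=\bigcup_{\omega\in\Omega}[0,\Phi_1(\omega)]\times[0,\Phi_2(\omega)],\qquad C_\Sigma=\max_{\omega\in\Omega,\ t_1=0}\big(\Phi_1(\omega)+\Phi_2(\omega)\big).$$

Our condition on the states is

$$\theta_1\le\tfrac1{36},\qquad\text{or}\qquad N_1=N_2\ \text{ and }\ \theta_1\le1.\tag{4}$$

**Proposition 1.** *For all transmitter powers:*

*(a) If (4) holds, then $\mathcal C\subseteq\mathcal R$.*

*(b) If $\theta_2\le1$, then $R_1+R_2\le C_\Sigma$ on $\mathcal C$.*

*Proof.* See Appendix A. ∎

The first term of $\Phi_k$ is the rate that link $k$ would have if its total interference were Gaussian. The second term is the gain from making the interference non-Gaussian, and the two links must share this gain.

The next bound needs no condition on the states. Let $e_1=q_1+N_1-N_2$ and $e_2=q_2$. For $\{j,k\}=\{1,2\}$ put

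$$\bar\Sigma=\begin{pmatrix}a_2+e_1&a_2\\a_2&a_2+e_2\end{pmatrix},\qquad \bar v_k=a_2+e_k=a_k+q_k,\qquad \bar v_{j|k}=\frac{\det\bar\Sigma}{\bar v_k}.$$

**Proposition 2.** *$\mathcal C$ is contained in the polygon $\mathcal O$ of nonnegative pairs that satisfy, for both orderings $(j,k)$ of $(1,2)$,*

$$R_k\le\min\Big\{C\Big(\frac{p_k}{N_k}\Big),\ C\Big(\frac{p_k}{\bar v_k}\Big)+C\Big(\frac{P_0}{N_k}\Big)+\frac12\Big\},\tag{5}$$

$$R_1+R_2\le C\Big(\frac{p_j}{\bar v_{j|k}}\Big)+C\Big(\frac{p_k}{\bar v_k}\Big)+C\Big(\frac{P_0}{N_2}\Big)+\frac12.\tag{6}$$

*Proof.* See Appendix B. ∎

For the inner bound we start from the scheme of [1], which is based on Marton coding [14]. We add a layer that both receivers decode and subtract. It carries part of the index of the first auxiliary codeword, and plays a role similar to the common description of Zhang and Berger [15].

**Proposition 3.** *Let $(X,U_1,U_2)$ be zero-mean and jointly Gaussian with $S$, with $I(U_1,U_2;S)+I(U_1;U_2)<\infty$. Let $P_c\ge0$ satisfy $\mathbb EX^2+P_c\le P_0$. Put $Y_k'=X+X_k+S_k+Z_k$, where $X_k\sim\mathcal N(0,p_k)$ and $Z_k$ are independent of each other and of the remaining variables. Define*

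$$f_k=I(U_k,X_k;Y_k')-I(U_k;S),\qquad g_k=I(X_k;Y_k'|U_k),\qquad r_c=\min_kC\Big(\frac{P_c}{\operatorname{Var}Y_k'}\Big).$$

*Then $\mathcal C$ contains every nonnegative pair with*

$$R_k<\min\{f_k,g_k\}\quad(k=1,2),\qquad R_1+R_2<f_1+f_2-I(U_1;U_2|S)+r_c.$$

*Proof.* See Appendix C. The case $P_c=0$ is [1, Prop. 2]. ∎

### B. Capacity Region Characterization

We first find conditions under which the Gaussian scheme of [1] attains all of $\mathcal R$. Fix $\omega\in\Omega$. Take $P_c=0$ and $X=L+X_{01}+X_{02}$, where the $X_{0k}\sim\mathcal N(0,t_k)$ are independent of each other and of $S$. Let

$$\tilde A_1=A_1,\quad\tilde A_2=A_2+X_{01},\quad\tilde m_1=m_1,\quad\tilde m_2=t_2+N_2,\quad U_k=X_{0k}+\frac{t_k}{\tilde m_k}\tilde A_k.$$

Then $I(U_1;S)=I(U_1;\tilde A_1)$ and $I(U_2;S,U_1)=I(U_2;\tilde A_2)$. We have $I(X_k;Y_k')=C(p_k/v_k)$. By Costa's calculation [4], $I(U_k;Y_k'|X_k)-I(U_k;\tilde A_k)$ equals the second term of $\Phi_k$. Therefore

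$$f_1=\Phi_1,\qquad f_2-I(U_1;U_2|S)=\Phi_2,\qquad g_k-\Phi_k=I(U_k;\tilde A_k)-I(U_k;Y_k').$$

By Proposition 3, $(\Phi_1,\Phi_2)\in\mathcal C$ whenever $g_k\ge\Phi_k$ for both $k$.

If $t_k=0$, then $U_k$ is constant and $g_k=\Phi_k$. Otherwise put $\tilde d_k=\operatorname{Var}\tilde A_k$ and compare the squared correlations of $U_k$ with $\tilde A_k$ and with $Y_k'$. This shows that $g_k\ge\Phi_k$ exactly when

$$(\tilde m_k+\tilde d_k)^2\le\tilde d_k(\tilde m_k+\tilde d_k+p_k),\qquad\text{that is,}\qquad p_k\ge\tilde m_k\Big(1+\frac{\tilde m_k}{\tilde d_k}\Big).$$

Suppose $\lambda_k\le1$. Then $q_k>a_k$, and (3) gives $m_k/d_k\le a_k/(q_k-a_k)$. Since $\tilde m_k\le m_k\le a_k$ and $\tilde d_k\ge d_k$,

$$\tilde m_k\Big(1+\frac{\tilde m_k}{\tilde d_k}\Big)\le\frac{a_kq_k}{q_k-a_k}\le p_k.$$

So $g_k\ge\Phi_k$ whenever $t_k=0$ or $\lambda_k\le1$. Together with Proposition 1, this proves our first theorem.

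**Theorem 1.**

*(a) If (4) holds and $\lambda_1,\lambda_2\le1$, then $\mathcal C=\mathcal R$.*

*(b) If $\theta_2\le1$ and $\lambda_2\le1$, then the sum capacity equals $C_\Sigma$.*

**Remark 1.** When (2) holds with equality, $(\Phi_1,\Phi_2)$ is the pair conjectured to be optimal in [1], with $t_1=\gamma P_0'$ and $t_2=\bar\gamma P_0'$ in the notation used there. Under (4), these pairs already generate $\mathcal R$.

To see this, suppose (2) is slack. Increase $t_1$ and $t_2$ at speeds $1-x$ and $x$, where $x=(t_2+N_2)/v_2$. In nats,

$$2\Phi_2'=\frac1{v_2+p_2}>0,\qquad 2\Phi_1'>\frac1{m_1}-\frac1{v_1}-\frac1{v_2}\ge0.$$

The last inequality follows from (3) in the equal-gain case, and from $v_k\ge\frac{25}{36}q_k$ when $\theta_1\le\frac1{36}$. By compactness, every pair is dominated by a full-power pair. Thus Theorem 1(a) proves the conjecture, and no convex hull is needed.

We now turn to arbitrary parameters.

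**Theorem 2.** *For all positive powers and nonzero gains, $\mathcal C\subseteq\mathcal O$, and*

$$(R_1,R_2)\in\mathcal O\quad\Longrightarrow\quad\big((R_1-1)^+,(R_2-1)^+\big)\in\mathcal C.$$

*Proof.* The inclusion is Proposition 2. Let $(R_1,R_2)\in\mathcal O$ and $e_*=\max\{e_1,e_2\}$. If $e_*<N_2$, then $q_k<N_k$ for both $k$. A silent helper then achieves $C(p_k/(2N_k))\ge R_k-\frac12$ on both links.

Otherwise put $a=\min\{a_2,e_*\}\ge N_2$. In Proposition 3 take

$$X\sim\mathcal N(0,a-N_2),\qquad P_c=a_2-a,\qquad U_k=X+S_k+Z_k',$$

where $Z_k'\sim\mathcal N(0,N_k)$ and $X,Z_1',Z_2',S$ are independent. (Auxiliaries that imitate the outputs with independent noise are used in the same way in [16].) Write $n_k=a-N_2+N_k$ and $\hat v_k=n_k+q_k=a+e_k$.

*Individual rates.* The variables $U_k$ and $X+S_k+Z_k$ differ by a variable of variance $2N_k$, so each has conditional variance at most $2N_k$ given the other. Hence $g_k\ge C(p_k/(2N_k))\ge R_k-\frac12$, and

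$$f_k=C\Big(\frac{p_k}{\hat v_k}\Big)+h(U_k|S)-h(U_k|X+S_k+Z_k)\ge C\Big(\frac{p_k}{\hat v_k}\Big)+\frac12\log\frac{n_k}{2N_k}.$$

If $a=a_2$, the second bound in (5) gives $f_k\ge R_k-1$. If $a=e_*$, then $n_k\ge q_k$, so $\hat v_k\le2n_k$ and $f_k\ge C(p_k/N_k)-1\ge R_k-1$.

*Sum rate.* The covariance matrix of $(U_1,U_2)$ given $S$ has determinant $N_1N_2+(a-N_2)(N_1+N_2)\ge aN_1$. Let $k$ attain the minimum in $r_c$, so that $r_c=\frac12\log\frac{p_k+\bar v_k}{p_k+\hat v_k}$, and let $j$ be the other index. Then

$$f_1+f_2-I(U_1;U_2|S)+r_c\ge\frac12\log\frac{a(p_j+\hat v_j)(p_k+\bar v_k)}{N_2\hat v_1\hat v_2}-1.\tag{7}$$

We compare this with (6). First,

$$\bar v_{j|k}=e_j+\frac{a_2e_k}{a_2+e_k}\le\hat v_j.$$

Second, $\hat v_1\hat v_2/a\le2\det\bar\Sigma/a_2$, where $\det\bar\Sigma=e_1e_2+a_2(e_1+e_2)$. Indeed, if $a=a_2\le e_*$, then $\hat v_1\hat v_2=\det\bar\Sigma+a_2^2\le2\det\bar\Sigma$. If $a=e_*$, then $\hat v_1\hat v_2/a=2(e_1+e_2)$.

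So the right side of (7) is at least the right side of (6) minus $2$, and hence at least $R_1+R_2-2$.

If both rates exceed $1$, Proposition 3 and the closedness of $\mathcal C$ finish the proof. If only one does, give the other user rate zero and a constant auxiliary, which makes the sum constraint redundant. If neither does, there is nothing to prove. ∎

**Remark 2.** Some condition on the states is necessary in Proposition 1. Take $N_k=1$, $q_k=K^2$, $p_k=K^3$ and $P_0=K^4$, and let $K\to\infty$. By Theorem 2, the sum capacity is $\frac52\log K+O(1)$.

On the other hand, $A_1-A_2=S_1-S_2$ forces $\max_kv_k\ge y:=\max\{m_1,K^2/2\}$. Therefore

$$2^{2(\Phi_1+\Phi_2)}\le(m_1+K^3)\Big(1+\frac{K^3}y\Big)\le\frac{(y+K^3)^2}{y}=O(K^4).$$

Changing the dirty paper coefficients cannot raise a rate above $\Phi_k$, since Costa's coefficient already attains the rate with the interference known at the receiver. The Gaussian inner bound of [1] thus misses the sum capacity by at least $\frac12\log K-O(1)$ on this family.

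### C. Numerical Results

The following values are numerical evaluations of the formulas above. They are not used in any proof.

The first example in [1] has $\eta_1=\eta_2=1$, $P_0=2$, $P_1=P_2=5$ and $Q_1=Q_2=12$. Here $\theta_1=0.5$ and $\lambda_1=\lambda_2=0.85$, so Theorem 1(a) gives its entire capacity region. The sum capacity is about $1.22$ bits, whereas the outer bound of [1] allows about $2.01$ bits.

The second example in [1] changes $\eta_1$ to $0.8$. Then $\theta_2=0.41$ and $\lambda_2=0.85$, and Theorem 1(b) gives a sum capacity of about $1.23$ bits. Theorem 1(a) does not cover this example.

## IV. Conclusion

Direct cancellation with two dirty paper layers achieves the whole capacity region at finite state powers, provided (4) holds and $\lambda_1,\lambda_2\le1$. With an added common layer and different auxiliaries, the scheme is within one bit per user of capacity for all positive powers and nonzero gains. We have not determined the exact region outside the conditions of Theorem 1(a). The constant $1/36$ has not been optimized, and we do not know whether it can be replaced by $1$ for unequal gains.

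## Appendix A: Proof of Proposition 1

### 1) Entropy deficits

Fix a code of length $n$. In Appendices A and B, the signals are $n$-vectors, and

$$\langle F,H\rangle=\frac1n\sum_{i=1}^n\mathbb E[F_iH_i],\qquad\|F\|^2=\langle F,F\rangle.$$

Each decoder's error probability depends only on its own marginal channel. We may therefore take $Z_1=Z_2+\tilde Z$, where $\tilde Z$ is independent white Gaussian noise of variance $N_1-N_2$. It is omitted if $N_1=N_2$.

Let $L=\beta_1S_1+\beta_2S_2$ be the orthogonal projection of $X_0$ on the span of $S_1,S_2$. Put $\ell=\|L\|$ and $P'=\|X_0-L\|^2$, so that $\ell^2+P'\le P_0$. We use $A_k,d_k,m_k,v_k$ as in Section III, with $P'$ in place of $t_1+t_2$. With $D=X_0-L+Z_2$, the interferences $T_k=Y_k-X_k$ are

$$T_1=A_1+D+\tilde Z,\qquad T_2=A_2+D.$$

Here $D$ is orthogonal to $S_1,S_2,\tilde Z$, and $\|D\|^2=m_2$, $\|T_k\|^2=v_k$.

A *form* is a linear combination, with scalar coefficients, of $D,S_1,S_2,\tilde Z$ and finitely many auxiliary white Gaussian noises. Each auxiliary noise is independent of everything introduced before it. A form is *Gaussian* if it does not involve $D$. For a finite list $\mathbf F$ of forms, choose a basis $F_1,\dots,F_j$ of its span, with Gram matrix $\Gamma$, and define its *deficit*

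$$\Delta(\mathbf F)=\frac12\log\det(2\pi e\,\Gamma)-\frac1nh(F_1,\dots,F_j).$$

This depends only on the span. Write $\Delta(\mathbf F|\mathbf J)=\Delta(\mathbf F,\mathbf J)-\Delta(\mathbf J)$. If $F^\circ\ne0$ is the residual of $F$ after projection on the span of $\mathbf J$, then

$$\Delta(F|\mathbf J)=\frac12\log\big(2\pi e\|F^\circ\|^2\big)-\frac1nh(F|\mathbf J).\tag{8}$$

We write $F\perp H\mid\mathbf J$ when this residual is orthogonal to $H$. This is a condition on second moments only. We use three properties.

- **(P1)** Conditional deficits are nonnegative, so $\Delta$ increases with the span. This follows from (8) and the maximum entropy property of the Gaussian law.
- **(P2)** A list of Gaussian forms has deficit zero. Adjoining a Gaussian form that is independent of a list does not change its deficit.
- **(P3)** If $F\perp H\mid\mathbf J$, then $\Delta(F|\mathbf J)\le\Delta(F|\mathbf J,H)$. Indeed, adjoining $H$ leaves the residual in (8) unchanged, and conditioning reduces entropy.

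Since $h(D|S)\ge h(Z_2)$, every list satisfies

$$0\le\Delta(\mathbf F)\le\Delta(D|S)\le\frac12\log\frac{m_2}{N_2}=C\Big(\frac{P'}{N_2}\Big).\tag{9}$$

In particular, all deficits are finite.

As $X_k$ is independent of $T_k$, Fano's inequality gives

$$R_k-\epsilon_n\le\frac1n\big(h(Y_k)-h(T_k)\big)\le C\Big(\frac{p_k}{v_k}\Big)+\Delta(T_k),\tag{10}$$

where $\epsilon_n\to0$ along any sequence of codes with vanishing error probability.

### 2) The sum rate, and equal gains

Assume $\theta_2\le1$, that is, $a_2\le\bar q$. The Gaussian form $V=\sqrt{\bar q}\,(S_1/q_1-S_2/q_2)$ has norm one and is orthogonal to $S_1+S_2$. With $\xi=\langle L,V\rangle$,

$$\langle A_1,V\rangle=\xi+\sqrt{\bar q},\qquad\langle A_2,V\rangle=\xi-\sqrt{\bar q}.$$

Let $E$ be an auxiliary noise of variance one, and let $\mathbf J=(S_1+S_2,\ \mu V+E)$. The residuals of $T_1$ and $T_2$ after projection on $\mathbf J$ have inner product

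$$m_2-\frac{\bar q-\xi^2}{1+\mu^2}.$$

Since $m_2+\xi^2\le m_2+\ell^2\le a_2\le\bar q$, some real $\mu$ makes this zero. For that $\mu$ we have $T_2\perp T_1\mid\mathbf J$. Also $\Delta(\mathbf J)=0$. Hence

$$\Delta(T_1)+\Delta(T_2)\le\Delta(T_1,\mathbf J)+\Delta(T_2|\mathbf J)\le\Delta(T_1,T_2,\mathbf J)\le C\Big(\frac{P'}{N_2}\Big).\tag{11}$$

Together with (10), this proves part (b).

Suppose in addition that $N_1=N_2$. Define $t_2\in[0,P']$ by $\Delta(T_2)=C(t_2/N_2)$, and put $t_1=P'-t_2$. Then (11) gives $\Delta(T_1)\le C(t_1/(t_2+N_1))$. By (10), $R_k-\epsilon_n\le\Phi_k(\omega)$ for both $k$ and some $\omega\in\Omega$. Compactness of $\Omega$ and continuity of $\Phi_k$ prove part (a) for equal gains.

### 3) Two entropy inequalities

The first lemma bounds the deficit of a sufficiently noisy form by a conditional deficit.

**Lemma 1.** *Let $J$ be a Gaussian form, let $T$ be a form with $\langle J,T\rangle\ne0$, and let $F\in\operatorname{span}(J,T)$. Put*

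$$r=\frac{\langle F,T\rangle}{\langle J,T\rangle},\qquad s=r\|J\|^2-\langle F,J\rangle.$$

*If $E$ is a new auxiliary noise of variance $M>0$, and $M\ge4rs$, then $\Delta(F+E)\le\Delta(J|T)$.*

*Proof.* The equation $rM\mu^2-M\mu+s=0$ has a real root $\mu$. Put $J'=J+\mu E$, a Gaussian form. The equation says that $F+E-rJ'$ is orthogonal to $J'$. By the definition of $r$, it is also orthogonal to $T$. So $F+E\perp T\mid J'$, and (P1)–(P3) give

$$\Delta(F+E)\le\Delta(F+E|J')\le\Delta(F+E|J',T)\le\Delta(F+E,J'|T)\le\Delta(J,E|T)=\Delta(J|T).\qquad∎$$

Now split $T_2=B+G$, where

$$c=\frac{\langle A_1,A_2\rangle}{d_1},\qquad B=cA_1+D,\qquad G=A_2-cA_1.$$

The form $G$ is Gaussian and is orthogonal to both $A_1$ and $B$.

**Lemma 2.** *If $\theta_1\le1/36$, then $d_1>0$ and*

$$\Delta(T_2)\le\Delta(T_2|B)+\tfrac12\Delta(A_1|T_1).$$

*Proof.* We derive a family of inequalities with an error term. We then add two members of the family, chosen so that each absorbs the error of the other, up to $\Delta(A_1|T_1)$.

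*Step 1: second moments.* Put $u=\ell/\sqrt{\bar q}$ and $w=m_1/\bar q$. Then $u^2+w\le1/36$. By Cauchy–Schwarz,

$$|c_1+c_2|\le\|c_1S_1+c_2S_2\|/\sqrt{\bar q}\qquad\text{for all real }c_1,c_2.$$

Hence $|\beta_1+\beta_2|\le u$ and $\|c_1A_1+c_2A_2\|\ge(1-u)\|c_1S_1+c_2S_2\|$. In particular $d_1>0$.

Let $q=\|G\|^2$. The product $d_1q$ is the Gram determinant of $(A_1,A_2)$, so

$$q\ge(1-u)^2\bar q,\qquad\sqrt{d_1q}=|1+\beta_1+\beta_2|\sqrt{q_1q_2}\ge(1-u)\sqrt{q_1q_2}.$$

Using $\sqrt{q_1q_2}\ge2\bar q$, we also have

$$|\langle A_1,A_2\rangle|=|\langle L,S_1+S_2\rangle+\ell^2|\le(u+u^2/2)\sqrt{q_1q_2}.$$

Finally, $u\le1/6$ and $(1-u)^2-35w\ge(6u-\frac16)^2\ge0$. These estimates give

$$z:=\frac{|\langle A_1,A_2\rangle|}{\sqrt{d_1q}}\le1.3u\le\frac{13}{60},\qquad\frac{m_1}q\le\frac w{(1-u)^2}\le\frac1{35},\qquad\frac{m_1}{\sqrt{d_1q}}\le\frac1{70},\tag{12}$$

$$b:=\frac{\|B\|^2}q=z^2+\frac{m_2}q\le1.69u^2+1.44w<\frac1{20}.\tag{13}$$

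*Step 2: a family of inequalities.* For $0<\kappa<1$, let $W=B+\kappa G+E$, where $E$ is an auxiliary noise of variance $\kappa(1-\kappa)q$. Then $T_2-W$ is orthogonal to both $W$ and $B$, so $T_2\perp B\mid W$. By (P3), $\Delta(T_2|W)\le\Delta(T_2|W,B)$. By (P2), $\Delta(T_2,B,W)=\Delta(T_2,B)$. Expanding the conditional deficits gives

$$\Delta(T_2)+\Delta(W|T_2)+\Delta(W|B)\le\Delta(T_2|B)+\Delta(W).\tag{14}$$

We use $\kappa=1/20$ and $\kappa=1/3$:

$$W_1=B+\tfrac1{20}G+E_1,\quad\|E_1\|^2=\tfrac{19}{400}q;\qquad W_2=B+\tfrac13G+E_2,\quad\|E_2\|^2=\tfrac29q.$$

*Step 3: the deficit of $W_1$.* Let $B'=B+\tilde Z+E_3$, where the auxiliary noise $E_3$ has variance

$$M=\tfrac{17}{400}q-(N_1-N_2)\ge\big(\tfrac{17}{400}-\tfrac1{35}\big)q>0.0139\,q.$$

Here we used $N_1-N_2\le m_1$ and (12). Apply Lemma 1 with $J=A_1$, $T=T_1$ and $F=B+\tilde Z=T_1-(1-c)A_1$. Then $r=c+m_1/d_1$ and $s=m_1$. By (12),

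$$\frac{4rs}q=\frac{4\big(m_1\langle A_1,A_2\rangle+m_1^2\big)}{d_1q}\le4\Big(\frac{13}{4200}+\frac1{4900}\Big)<0.0133.$$

So $\Delta(B')\le\Delta(A_1|T_1)$.

Let $H=W_2-B=\frac13G+E_2$. The form $B'+\frac3{20}H$ equals $B+\frac1{20}G$ plus white Gaussian noise that is independent of $(B,G)$ and has variance $\frac{17}{400}q+\frac2{400}q$. It therefore has the same law as $W_1$, and

$$\Delta(W_1)\le\Delta(B',H)=\Delta(B')+\Delta(H|B').$$

The form $H$ is orthogonal to $B$ and $B'$, and the Gaussian form $B'-B$ is independent of $(B,H)$. So (P3) and (P2) give $\Delta(H|B')\le\Delta(H|B',B)=\Delta(W_2|B)$. Hence

$$\Delta(W_1)\le\Delta(A_1|T_1)+\Delta(W_2|B).\tag{15}$$

*Step 4: the deficit of $W_2$.* The form

$$J=\tfrac{20}{19}(T_2-W_1)=G-\tfrac{20}{19}E_1$$

is Gaussian, with $\|J\|^2=\frac{20}{19}q$ and $\langle J,T_2\rangle=q$. The form $F=T_2-\frac23J$ equals $B+\frac13G$ plus independent white Gaussian noise of variance $\frac4{171}q$. Adding a new noise of variance $M=\frac{34}{171}q$ therefore produces the law of $W_2$.

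Apply Lemma 1 with these $J$ and $F$, and with $T=T_2$. Now $r=b+\frac13$ and $s=(20b+1)q/19$. By (13),

$$4rs\le4\cdot\frac{23}{60}\cdot\frac2{19}\,q=\frac{46}{285}q<\frac{34}{171}q.$$

Since $(J,T_2)$ and $(W_1,T_2)$ have the same span,

$$\Delta(W_2)\le\Delta(W_1|T_2).\tag{16}$$

*Step 5: cancellation.* Add (14) for $W_1$ and for $W_2$, and drop the nonnegative terms $\Delta(W_1|B)$ and $\Delta(W_2|T_2)$ on the left. Inserting (15) and (16) gives

$$2\Delta(T_2)+\Delta(W_1|T_2)+\Delta(W_2|B)\le2\Delta(T_2|B)+\Delta(A_1|T_1)+\Delta(W_2|B)+\Delta(W_1|T_2).$$

The common terms are finite by (9), so they cancel. ∎

### 4) Arbitrary gains

Assume $\theta_1\le1/36$ and put $\delta=\Delta(A_1|T_1)$. Define $\tau$ by

$$\frac1nh(D|A_1)=\frac12\log\big(2\pi e(N_2+\tau)\big).$$

Since $h(D|A_1)\ge h(Z_2)$, we have $\tau\ge0$.

The residual of $T_2$ after projection on $B$ is $G$, so $T_2\perp A_1\mid B$. Also, $(B,A_1)$ and $(D,A_1)$ have the same span. By (P3), (8) and (9),

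$$\Delta(T_2|B)\le\Delta(T_2,D,A_1)-\Delta(D,A_1)\le\frac12\log\frac{m_2}{N_2}-\frac12\log\frac{m_2}{N_2+\tau}=C\Big(\frac\tau{N_2}\Big).\tag{17}$$

As $\tilde Z$ is independent of $(D,A_1)$, the conditional entropy power inequality [17, Ch. 2] gives

$$2^{\frac2nh(D+\tilde Z|A_1)}\ge2^{\frac2nh(D|A_1)}+2\pi e(N_1-N_2)=2\pi e(N_1+\tau).$$

Therefore

$$\Delta(T_1)+\delta=\Delta(T_1|A_1)\le\frac12\log\frac{N_1+P'}{N_1+\tau}.\tag{18}$$

Define $t_2$ by $\Delta(T_1)=\frac12\log\frac{N_1+P'}{N_1+t_2}$, and put $t_1=P'-t_2$. By (18) and (P1), $\tau\le t_2\le P'$. Since $N_1\ge N_2$, (18) also gives

$$\delta\le\frac12\log\frac{N_1+t_2}{N_1+\tau}\le\frac12\log\frac{N_2+t_2}{N_2+\tau}.$$

Combining this with Lemma 2 and (17), we obtain

$$\Delta(T_1)=C\Big(\frac{t_1}{t_2+N_1}\Big),\qquad\Delta(T_2)\le C\Big(\frac\tau{N_2}\Big)+\delta\le C\Big(\frac{t_2}{N_2}\Big).$$

By (10), $R_k-\epsilon_n\le\Phi_k(\omega)$ for both $k$, with $\omega=(\beta_1,\beta_2,t_1,t_2)\in\Omega$. Compactness of $\Omega$ completes the proof. ∎

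## Appendix B: Proof of Proposition 2

We use the notation of Appendix A, part 1, which requires no condition on the states. Revealing $(X_0,S)$ to receiver $k$ gives $R_k\le C(p_k/N_k)$.

Next, $\Delta(T_k)\le\Delta(T_k|S)\le\frac12\log(m_k/N_k)$. By (3),

$$\frac{v_k}{m_k}\ge\max\Big\{1,\frac{q_k}{a_k}\Big\}\ge\frac{\bar v_k}{2a_k}.$$

So (10) gives

$$N_k\,2^{2(R_k-\epsilon_n)}\le m_k+\frac{p_km_k}{v_k}\le2a_k\Big(1+\frac{p_k}{\bar v_k}\Big),$$

which proves (5).

For (6) we give side information to one receiver, as in the one-sided bounds for the interference channel [18]. Let $\Sigma$ be the Gram matrix of $(T_1,T_2)$. It is nonsingular, because $T_1-T_2=S_1+\tilde Z-S_2$ is nonzero and orthogonal to $D$, while $\langle T_2,D\rangle>0$. Put $v_{j|k}=\det\Sigma/v_k$. Since $X_j$ is independent of $(T_1,T_2)$,

$$R_j-\epsilon_n\le\frac1nI(X_j;Y_j|T_k)=\frac1n\big(h(Y_j|T_k)-h(T_j|T_k)\big)\le C\Big(\frac{p_j}{v_{j|k}}\Big)+\Delta(T_j|T_k).$$

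Adding (10) for user $k$ and applying (9) gives

$$N_2\,2^{2(R_1+R_2-2\epsilon_n)}\le m_2+p_j\frac{m_2}{v_{j|k}}+p_k\frac{m_2}{v_k}+p_jp_k\frac{m_2}{\det\Sigma}.\tag{19}$$

It remains to compare $\Sigma$ with $\bar\Sigma$. For $\mathbf c=(c_1,c_2)$, put

$$F=c_1(S_1+\tilde Z)+c_2S_2,\qquad\sigma=c_1+c_2,\qquad y=\|F+\sigma L\|.$$

Then $\mathbf c^{\mathsf T}\Sigma\mathbf c=y^2+m_2\sigma^2$ and $\mathbf c^{\mathsf T}\bar\Sigma\mathbf c=\|F\|^2+a_2\sigma^2$. By Cauchy–Schwarz,

$$\|F\|^2\le(y+|\sigma|\ell)^2\le(m_2+\ell^2)\Big(\frac{y^2}{m_2}+\sigma^2\Big).$$

Since $m_2+\ell^2\le a_2$, it follows that

$$\frac{\mathbf c^{\mathsf T}\Sigma\mathbf c}{m_2}\ge\max\Big\{\frac{\|F\|^2}{a_2},\ \sigma^2\Big\}\ge\frac{\mathbf c^{\mathsf T}\bar\Sigma\mathbf c}{2a_2}.\tag{20}$$

The three denominators in (19) are

$$v_k=\Sigma_{kk},\qquad v_{j|k}=\min_{c_j=1}\mathbf c^{\mathsf T}\Sigma\mathbf c,\qquad\det\Sigma=(e_1+e_2)\min_{c_1+c_2=1}\mathbf c^{\mathsf T}\Sigma\mathbf c.$$

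The last identity uses $\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}=e_1+e_2$. The same identities hold for $\bar\Sigma$. By (20), the right side of (19) is therefore at most

$$2a_2\Big(1+\frac{p_j}{\bar v_{j|k}}\Big)\Big(1+\frac{p_k}{\bar v_k}\Big).$$

Letting $n\to\infty$ proves (6). ∎

## Appendix C: Proof of Proposition 3

As is standard for Gaussian channels [17, Ch. 3 and 7], we reduce the input powers slightly and apply typicality to fine quantizations of the variables. This preserves the strict inequalities. Choose $0\le r_0<r_c$, or $r_0=0$ if $P_c=0$, together with $r_1,r_2$ such that

$$I(U_k;S)<r_k<I(U_k,X_k;Y_k')-R_k,\tag{21}$$

$$r_0+r_1+r_2>I(U_1;S)+I(U_2;S)+I(U_1;U_2|S).\tag{22}$$

The hypotheses of the proposition make this possible.

**Codebook generation.** Generate the following independently, each word i.i.d. from the corresponding marginal law:

- $2^{n(r_0+r_1)}$ words $u_1^n$, each with an independent uniform label in $[1:2^{nr_0}]$;
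- $2^{nr_2}$ words $u_2^n$;
- $2^{nR_k}$ words $x_k^n$, for $k=1,2$;
- one common word with law $\mathcal N(0,P_c)$ for each label.

**Encoding.** The helper selects the first pair $(u_1^n,u_2^n)$, in a fixed order, that is jointly typical with $s^n$. It draws $x^n$ from the conditional law of $X$ given $(U_1,U_2,S)$. It sends $x^n$ plus the common word indexed by the label of $u_1^n$. Transmitter $k$ sends the word $x_k^n$ indexed by its message. An encoder sends zero if its word violates the power constraint, which happens with vanishing probability.

**Decoding.** Each receiver decodes the label, treating all other signals as noise, and subtracts the common word to obtain $y_k'^{\,n}$. It then looks for the unique message whose codeword is jointly typical with $y_k'^{\,n}$ and some word $u_k^n$. Receiver 1 considers only words $u_1^n$ with the decoded label.

**Analysis of the probability of error.** By the multivariate covering lemma [17, Lemma 8.2], a typical pair exists with probability tending to one if each auxiliary codebook has rate above $I(U_k;S)$ and the two rates sum to more than the right side of (22). These conditions hold by (21) and (22). The transmitted words are then jointly typical with the outputs, by the conditional typicality lemma.

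The common codebook is independent of the selected label and of the other signals. Since $r_0<r_c$, both receivers decode the label with vanishing error probability. If $P_c=0$, there is no label to decode.

A wrong message paired with the selected word $u_k^n$ causes an error with vanishing probability, because $R_k<g_k$.

It remains to treat a wrong message paired with an unselected word. Fix such a word. If covering succeeds and this word is not selected, deleting it from the codebook does not change the helper's choice. The sequence $y_k'^{\,n}$ produced with that word deleted is independent of the word and of the wrong message's codeword. The probability that the word is unselected and the triple is typical is therefore at most $2^{-n(I(U_k,X_k;Y_k')-\varepsilon)}$, with $\varepsilon>0$ arbitrarily small. For receiver 1, the word must also carry the correct label, which happens independently with probability $2^{-nr_0}$. The union bound gives

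$$2^{n(R_k+r_k-I(U_k,X_k;Y_k')+\varepsilon)},$$

which tends to zero by (21). Fixing the codebooks and the helper's randomness gives a deterministic code. ∎
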